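# A Complete Characterization of Local Causal Pathway Identifiability for Non-Manipulable Targets with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable of greatest interest in a causal study, such as a human disease, is often one that cannot be manipulated. We determine exactly what experiments on the other variables can establish about such a target. The setting is acyclic and finite-valued, allows arbitrary hidden common causes and deterministic relations, and makes no faithfulness assumption. We give a graphical criterion, checkable in polynomial time, for two causal structures to generate the same observational and experimental data. Only two ambiguities exist. An edge out of the target is undecidable if its endpoint already receives all inputs of the target. In one further configuration, the target's confounding can be exchanged for direct effects. Every other difference between two structures is revealed by some data, even with a binary target and ternary remaining variables. In particular, a confounded direct effect can be identifiable without any instrument or conditional independence.

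**Keywords:** causality, local causal pathway discovery, non-manipulable variables, hidden variables, experimental data, identifiability

## 1. Introduction

The usual way to establish the effects of a variable is to manipulate it. For diseases, obesity and many social attributes this is impossible, and it has long been debated whether statements about their effects have empirical content (Holland, 1986; Pearl, 2019).

Statnikov et al. (2015) met this problem when combining observational and experimental data to find the *local causal pathway* of a target $T$, meaning its direct causes and direct effects. Their algorithm ODLP is designed for variables that carry equivalent information, but it must manipulate $T$ and assumes that the relevant common causes are measured. They left open the treatment of non-manipulable targets, hidden variables and multi-variable experiments. Any method for that setting faces a prior question: which pathways can be told apart at all?

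We answer this question completely. The experimenter may manipulate any set of variables other than $T$ and may use every feature of the resulting distributions. We characterize the causal structures that remain indistinguishable, and derive an algorithm that labels each variable as a definite direct effect, definitely not a direct effect, or undecidable. The corresponding problem in which *all* variables can be manipulated was solved by Ansanelli et al. (2024).

The answer shows that confounding can help. If $T$ has no measured causes and no confounders, none of its direct effects is identifiable. If hidden causes act on pairs of variables and $T$ is confounded with at least three variables, all of them are.

Section 2 gives definitions and Section 3 reviews earlier work. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. Proofs are in the appendices.

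## 2. Background and Theory

### 2.1 Notation and Key Definitions

The measured variables are the target $T$ and a set $W$ of $n$ manipulable variables.

*Definition of causal structure:* A structure $\mathbb G$ consists of a directed acyclic graph on $W\cup\{T\}$ and a family of subsets of $W\cup\{T\}$, called *faces*. The family contains all singletons and is closed under taking subsets. A face is a set of variables that may share a hidden cause. These are the marginalized DAGs of Evans (2016), to which all DAGs with hidden variables reduce.

*Definition of model:* A model of $\mathbb G$ has one hidden variable for each nonempty face. The hidden variables are independent and take finitely many values, each with positive probability. Each measured variable $v$ is finite-valued and is a function $f_v$ of its parents and of the hidden variables of the faces containing $v$. We say that $v$ *sees* these hidden variables. Finite hidden variables lose no generality (Rosset et al., 2018).

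*Definition of data:* An experiment sets a subset of $W$ to chosen values and records the joint distribution of the remaining measured variables. The data of a model are the results of all experiments, including the empty one.

*Definition of equivalence:* Two structures are equivalent if, for every choice of finite state spaces, their models generate the same data. A feature of a structure is *identifiable* if all equivalent structures share it.

### 2.2 The Neighborhood of the Target

Let $Z$ and $C$ be the parents and children of $T$. Put
$$\mathcal L=\{F\subseteq W:\ F\cup\{T\}\text{ is a face}\},\qquad N=\bigcup_{F\in\mathcal L}F .$$
Thus $N$ consists of the variables confounded with $T$. Primes denote the same objects in a second structure $\mathbb G'$.

*Definition of informed variable:* A variable in $W$ is informed if every parent of $T$ is also its parent.

An informed variable is not an ancestor of $T$, since otherwise the graph would have a cycle. Hence it is not in $Z$, and adding an edge from $T$ to it preserves acyclicity.

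*Definition of shadow:* A shadow is an informed variable that belongs to every maximal member of $\mathcal L$.

*Definition of absorbable target:* $T$ is absorbable if all three of the following hold:

1. Every member of $N$ is informed.
2. $N\setminus C\in\mathcal L$.
3. $N$ is a face.

## 3. Prior Methods and Results

### 3.1 Methods Based on Independence, Invariance or Linearity

The simpler algorithm ODLP* of Statnikov et al. (2015) allows a non-manipulable target, but needs local adjacency faithfulness and local causal sufficiency. With hidden variables, Triantafillou and Tsamardinos (2015) and Kocaoglu et al. (2019) combine conditional independences or invariances across experiments. Hou et al. (2026) obtain a unique graph when every variable is manipulated and show that uniqueness can fail otherwise. Hyttinen et al. (2012) assume linearity.

Hidden variables also impose inequality constraints, such as the instrumental inequality (Pearl, 1995). These approaches do not use them, so they do not determine the limits of nonparametric identification.

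### 3.2 Equivalence of Structures with Hidden Variables

The closest work is that of Ansanelli et al. (2024): when every variable can be manipulated, distinct structures are never equivalent. For purely observational data, several transformations are known to preserve equivalence (Henson et al., 2014; Evans, 2016; Ansanelli et al., 2025). We know of no complete characterization in that setting, or for a single non-manipulable variable.

The two transformations in Appendix A adapt the edge-addition and face-merging arguments of those papers. The elementary tests in Lemma 6(i)–(ii) are in the spirit of Ansanelli et al. (2024). We also use the inequality of Finner (1992), which Renou et al. (2019) applied to causal networks. The new contribution is completeness: no other ambiguity exists.

## 4. New Results

### 4.1 Characterization of Equivalence

**Theorem 1** *For structures $\mathbb G$ and $\mathbb G'$ on $W\cup\{T\}$, the following are equivalent.*

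*(a) $\mathbb G$ and $\mathbb G'$ are equivalent.*

*(b) They generate the same data when $T$ takes values in $\{0,1\}$ and all other variables take values in $\{0,1,2\}$.*

*(c) They have the same edges apart from those leaving $T$, they have the same faces within $W$, and at least one of the following holds:*

- *(c1) $\mathcal L=\mathcal L'$, and every variable in exactly one of $C$ and $C'$ is a shadow.*
- *(c2) $T$ is absorbable in both structures, and $C\cup N=C'\cup N'$.*

In words, a shadow has everything it needs to recompute $T$, so no experiment can tell whether it reads $T$. An absorbable target can be replaced by an unconfounded target that directly affects all of $C\cup N$. If $T$ is not absorbable and has no shadow, the entire structure is identifiable, just as if $T$ could be manipulated.

The difficulty is that a rival structure has many ways to imitate a hidden cause. It can pass information through $T$, along edges within $W$, or through other hidden causes. The proof constructs data in which $T$ is almost always $0$, so that it transmits little. The data nevertheless force the hidden causes of $T$ to fix the value of some variable on an event of much larger probability than $\{T=1\}$. The members of a chosen set must all suppress a rare signal on that event. They can coordinate this accurately enough only if they share a hidden cause with $T$.

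### 4.2 The Identifiable Part of the Local Causal Pathway

**Algorithm PathwayStatus**

*Input:* a structure, given by its edges and maximal faces.

1. Mark the members of $Z$ as direct causes.
2. If $T$ is absorbable, let $U$ be the set of informed members of $C\cup N$. Otherwise let $U$ be the set of shadows.
3. Mark $C\setminus U$ as definite direct effects and $U$ as undecidable. Mark all other variables as definitely not direct effects.

**Theorem 2** *PathwayStatus runs in polynomial time and is sound and complete. In every structure equivalent to the input, the parents of $T$ are $Z$, and its children include $C\setminus U$ and lie within $C\cup U$. Each member of $U$ is a child of $T$ in some equivalent structure and not in another.*

### 4.3 Several Targets and Noisy Data

**Theorem 3** *Let $M$ be a nonempty set of non-manipulable variables and $W$ the manipulable ones. Suppose that in neither $\mathbb G$ nor $\mathbb G'$ does an edge or face join two members of $M$. Then the structures are equivalent under experiments on $W$ if and only if, for every $T\in M$, their restrictions to $W\cup\{T\}$ satisfy (c).*

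The data used in the proofs contain exact information equivalences, but the conclusions do not depend on exactness.

**Proposition 4** *If two structures on $W\cup\{T\}$ are not equivalent, one of them generates strictly positive data at positive distance from all data of the other.*

## 5. Examples

Each row lists the edges and generating faces of a structure containing $T\to Y$.

| | Edges | Faces | Status of $T\to Y$ | Reason |
|---|---|---|---|---|
| 1 | $A\to T\to Y$ | $TY$ | definite | $Y$ is not informed |
| 2 | $A\to T\to Y$, $A\to Y$ | $TY$ | undecidable | $T$ is absorbable |
| 3 | $T\to Y$ | $TA$, $TY$, $AY$ | undecidable | $T$ is absorbable |
| 4 | $T\to Y$ | all pairs from $T,A,B,Y$ | definite | $N$ is not a face; no shadow |
| 5 | $T\to Y$ | as in row 4, and $ABY$ | definite | $N\setminus C\notin\mathcal L$; no shadow |
| 6 | $T\to Y$ | $TAY$, $TBY$ | undecidable | $Y$ is a shadow |

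Statnikov et al. (2015) suggested finding the effects of a non-manipulable target by manipulating its causes. Row 1 is a case in which that idea applies. In rows 4 and 5, $T$ has no measured cause, every pair of variables is confounded, and no conditional independence is implied. The direct effect is still identifiable. The verdicts in rows 3–6 are unchanged by adding any acyclic set of edges among $A$, $B$ and $Y$.

## 6. Discussion

For hidden-variable structures with a non-manipulable target, Theorem 1 plays the role that the characterization of Markov equivalence plays for ordinary DAGs. It says which hypotheses no experiment can separate, and for every other pair its proof supplies separating data.

The scope should be kept in mind. Inequivalence means that *some* data from one structure refute the other. It does not mean that all data do, and a structure with enough edges and confounding explains anything that its substructures explain. PathwayStatus analyzes a given structure and is not an estimator from samples. We have not optimized the number or size of the experiments. Feedback cycles, continuous targets and adjacent non-manipulable variables are not covered.

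## Appendix A. Proof that (c) Implies (a)

An *assignment* $a$ gives a value $a_w$ to every $w\in W$. Let $T^a$ be the value of $f_T$ when its parents take their assigned values. Let $X_w^a$ be the value of $f_w$ when its parents in $W$ take their assigned values and $T$, if it is a parent, takes the value $T^a$. Put $I_w^a=\mathbf 1[X_w^a=a_w]$.

**Lemma 5** *Two models have the same data if and only if, for each assignment $a$, they give the same joint law to $T^a$ and $(I_w^a)_{w\in W}$.*

**Proof** Let $R\subseteq W$, and set the variables in $W\setminus R$ according to $a$. By induction along a topological order, the outcome "$T=t$ and $w=a_w$ for all $w\in R$" occurs exactly when $T^a=t$ and $I_w^a=1$ for all $w\in R$. The data are the probabilities of these events. By inclusion–exclusion, those probabilities determine the joint law. ∎

**Case (c1).** It suffices to show that an edge from $T$ to a shadow $Y$ can be removed without losing any data. Merge each hidden variable seen by $T$ into that of a maximal face containing its face. Then $Y$ sees all hidden inputs of $T$ and has all its parents. So $Y$ can compute $T$ without the edge.

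**Case (c2).** Let $T$ be absorbable in $\mathbb G$. Form $\mathbb G_0$ by removing all faces containing $T$ except $\{T\}$, and giving $T$ the children $C\cup N$. Both structures in (c2) yield the same $\mathbb G_0$, so it suffices to prove that $\mathbb G$ and $\mathbb G_0$ are equivalent.

Given a model of $\mathbb G_0$, move the private hidden variable of $T$ to the face $(N\setminus C)\cup\{T\}$. The members of $N\setminus C$ are informed and can now compute $T$. This gives a model of $\mathbb G$ with the same data.

Conversely, take a model of $\mathbb G$, and let $\Lambda$ collect the hidden variables seen by $T$. For each value $z$ of $Z$ and each $t$ possible under $z$, draw $\Lambda^{z,t}$ from the law of $\Lambda$ given $f_T(z,\Lambda)=t$. Attach this table to the face $N$, independently of everything else. Generate $T$ from private noise, with the law of $f_T(z,\Lambda)$.

Each member of $N$ reads $z$ and $T$ and uses $\Lambda^{z,T}$ in place of $\Lambda$. No other member of $W$ uses $\Lambda$. For every assignment, the joint law of $T^a$ and $(X_w^a)_{w\in W}$ is unchanged. Lemma 5 finishes the proof. ∎

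## Appendix B. Features Shared under (b)

Throughout Appendices B and C, assume (b). Given a model of $\mathbb G$, call any model of $\mathbb G'$ with the same data an *imitation*. By Lemma 5, any relation among $T^a$ and the $I_w^a$ that always holds in the model also holds in the imitation, for every value of its hidden variables.

In an imitation, let $\lambda$ collect the hidden variables on which $f_T$ actually depends, and let $\mu$ collect the others. The members of $W$ that see any one coordinate of $\lambda$ form a set in $\mathcal L'$. We use two tools.

**Agreement principle.** Suppose that the members of a set $Q$ each compute a value from the hidden variables they see, and that these values always agree. Then the common value depends only on hidden variables whose faces contain $Q$. Indeed, changing any other single hidden variable leaves some member's value unchanged. The same holds with $\lambda$ fixed and only $\mu$ varying.

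**Finner's inequality** (Finner, 1992). Let each event $G_w$ depend on a specified subset of finitely many independent variables. Let $\alpha_w\ge0$ be weights such that, for each variable, the weights of the events that use it sum to at most $1$. Then
$$P\Big(\bigcap_wG_w\Big)\le\prod_wP(G_w)^{\alpha_w}.$$

For $Q\subseteq W$, a *fractional cover* gives nonnegative weights $\omega(H)$ to the sets $H\in\mathcal L$ so that $\sum_{H\ni w}\omega(H)\ge1$ for every $w\in Q$. Let $\rho(Q)$ be the least total weight, or $\infty$ if no cover exists.

Suppose that each $G_w$, $w\in Q$, has probability at most $p$ and depends only on the coordinates of $\lambda$ seen by $w$. Linear programming duality and Finner's inequality give
$$P\Big(\bigcap_{w\in Q}G_w\Big)\le p^{\,r}\qquad\text{for every finite }r\text{ with }0\le r\le\rho'(Q).\tag{1}$$
If $Q\notin\mathcal L'$, each set in $\mathcal L'$ contains at most $|Q|-1$ members of $Q$, so $\rho'(Q)\ge1+1/n$.

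Finally, put $\mathcal S=\{S\subseteq W: S\setminus C\in\mathcal L\}$.

**Lemma 6** *The two structures have (i) the same edges apart from those leaving $T$; (ii) the same faces within $W$; (iii) the same family $\mathcal S$; (iv) the same uninformed children of $T$; and (v) the same value of $\rho(Q)$ for every $Q\subseteq W$ that is not a face.*

**Proof** By symmetry, one inclusion or inequality suffices in each part. Variables not mentioned in a construction are constantly $0$.

(i) For an edge $u\to v$ with $u\in W$, let $v=\mathbf 1[u=1]$. In an imitation, changing only $a_u$ changes $v$ while all other possible parents of $v$ stay fixed. So $u$ is a parent of $v$.

(ii) Let all members of a face $F\subseteq W$ equal one fair bit, and assign $1$ to every variable. In an imitation, $T$ is constant, and the indicators of the members of $F$ agree and are not constant. By the agreement principle, $F$ is a face of $\mathbb G'$.

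(iii) For $S\in\mathcal S$, attach a fair bit to $(S\setminus C)\cup\{T\}$, and let $T$ and all members of $S$ equal it. Children read it from $T$. Assign $1$ to every variable. In an imitation, $T$ and the members of $S\setminus C'$ compute the same nonconstant bit from hidden variables alone. Hence $S\setminus C'\in\mathcal L'$.

(iv) Let $Y\in C$, and let $z\in Z$ not be a parent of $Y$. Put $T=\mathbf 1[z=1]$ and $Y=T$. Changing only $a_z$ changes $Y$. By (i), an imitation needs the edge $T\to Y$.

(v) Let $\rho(Q)$ be finite, with optimal cover $\omega$, and let $0<c<1$. Attach to each face $H\cup\{T\}$ a bit $\xi_H$ with $P(\xi_H=1)=c^{\omega(H)}$. Let each $w\in Q$ equal $\prod_{H\ni w}\xi_H$, and let $T=0$ exactly when these values agree. Each is $1$ with probability at most $c$, and all are $1$ with probability at least $c^{\rho(Q)}$. Also $P(T=1)\le nc$.

Assign $1$ to every variable and consider an imitation. Let $G_w$ be the set of $\lambda$ for which $f_w$, given these values and $T=0$, equals $1$ for all $\mu$. No face contains $Q$. So on $\{T^a=0\}$ the common indicator does not depend on $\mu$. It follows that $P(G_w)\le(n+1)c$ and $P(\bigcap_w G_w)\ge c^{\rho(Q)}$. Letting $c\to0$ in (1) gives $\rho'(Q)\le\rho(Q)$. ∎

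## Appendix C. Detecting a Hidden Cause of the Target

**Lemma 7** *Suppose that $T$ is not absorbable in $\mathbb G$, and let $F\in\mathcal L$ be nonempty. There is a model of $\mathbb G$ such that, in every imitation, $f_T$ depends on a hidden variable whose face contains $F$. Given an informed $Y\in C\setminus F$, the model can be chosen so that $Y=2$ exactly when $T=1$.*

**Proof** Let $c>0$ be sufficiently small in terms of $\mathbb G$.

**The common construction.** In each of three cases we will choose a set $F_0\in\mathcal L$, a variable $A\in F_0$, a set $S\subseteq N\setminus F_0$, and bits $y_w$ for $w\in S$. Put $y_w=0$ outside $S$. Attach a fair bit $x$ to $F_0\cup\{T\}$, and a bit $b$ with $P(b=1)=c$ to $F\cup\{T\}$. The bit $x$, the bit $b$ and the family $(y_w)$ are independent. The variables in $W$ behave as follows.

- A member of $F_0$ equals $1$ if $x=1$. Otherwise it equals $2$ if it is in $F$ and $b=1$, and $0$ if not.
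- Any other $w$ equals $2$ if $w\in F$ and $b=1$. Otherwise it equals $y_w$.

Let $a$ assign $2$ to the members of $F$ and $0$ to all others. In every case, $f_T$ will be chosen so that
$$P(T^a=1)\le nc,\qquad T^a=0\ \Rightarrow\ xb=0,\qquad P(T^a=0,\ b=1)\ge c/4.\tag{2}$$

In an imitation, let $E=\{\lambda:T^a=0\}$. Let $G$ be the set of $\lambda$ for which $f_A$, given the values $a$ and $T=0$, equals $1$ for all $\mu$. In every case we will prove
$$P(G)\ge(n+1)c.\tag{3}$$

**Why (2) and (3) suffice.** In the model, when $T^a=0$, the indicators $I_w^a$ for $w\in F$ all equal $b$. If they equal $1$, then $x=0$ and so $I_A^a=1$.

In the imitation, for $w\in F$, let $B_w$ be the set of $\lambda$ for which $f_w$, given $a$ and $T=0$, equals $2$ for some $\mu$. Each $B_w$ depends only on coordinates seen by $w$. Since the indicators agree on $E$, the sets $B_w\cap E$ are all the same set $B$. By (2), $P(B)\ge c/4$.

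On $G\cap E$ we always have $X_A^a=1\ne a_A$, so the common indicator is $0$. Thus $G\cap E\subseteq E\setminus B$, and (2) and (3) give $P(E\setminus B)\ge c$.

Let $m$ be the smaller of $P(B)$ and $P(E\setminus B)$, so that $c/4\le m\le1/2$. Suppose that no coordinate of $\lambda$ is seen by all of $F$. Apply Finner's inequality, with equal weights $(1+1/n)/|F|$, to the events $B_w$ or to their complements. This gives
$$m\le(m+nc)^{1+1/n}.$$
If $m\le\sqrt c$, the right side is at most $(4n+1)^2c^{1/(2n)}m$. If $m>\sqrt c$, it is at most $(1+n\sqrt c)^2\,2^{-1/n}m$. For small $c$ both bounds are below $m$, a contradiction.

It remains to arrange (2) and (3). The three cases correspond to the three conditions for absorbability.

**Case 1: some $A\in N$ is not informed.** Choose $z\in Z$ that is not a parent of $A$; possibly $z=A$. Take $F_0=\{A\}$ and $S=\emptyset$. Let $T=1-x$ if $z=1$, and $T=xb$ otherwise. Since $a_z\ne1$, (2) holds.

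Change $a$ by assigning $1$ to both $z$ and $A$. This changes no parent of $A$ in $W$. Under the new assignment, $T=0$ has probability $1/2$ and implies $I_A=1$. In the imitation, every $\lambda$ giving $T=0$ under this assignment therefore lies in $G$. Hence $P(G)\ge1/2$.

In the remaining cases every member of $N$ is informed, so $N\cap Z=\emptyset$. Changing an assignment on $N$ therefore does not affect $T$, in the model or in the imitation.

**Case 2: all of $N$ is informed, but $N\setminus C\notin\mathcal L$.** Then $N\notin\mathcal S$. Let $Q$ be a minimal subset of $N$ outside $\mathcal S=\mathcal S'$. It has at least two members. Adding a member of $C$ to a set preserves membership in $\mathcal S$, and likewise for $C'$ and $\mathcal S'$. By minimality, $Q$ is disjoint from $C\cup C'$. Thus $Q\notin\mathcal L'$, while every proper subset of $Q$ is in $\mathcal L$.

Choose $A\in Q$, and take $F_0=\{A\}$ and $S=Q\setminus\{A\}$. Attach to $S\cup\{T\}$ a bit $y$ with $P(y=1)=c$, and put $y_w=y$ on $S$. Let $T=x\max(y,b)$. Then (2) holds, and $P(T=1)\le c$.

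First change $a$ by assigning $1$ to $A$. Then $T=1$ implies $I_A=1$. Since $A\notin C'$, the function $f_A$ of the imitation ignores $T$, so $E^c\subseteq G$.

Next let $a'$ assign $1$ on $S$ and $0$ elsewhere. In the imitation, put
$$H_w=\{\lambda:P(I_w^{a'}=1\mid\lambda)\ge1/8\},\qquad w\in S.$$
Since $w\notin C'$, this event depends only on coordinates seen by $w$. Markov's inequality gives $P(H_w)\le8c$.

The event that $T=1$ and $I_w^{a'}=1$ for all $w\in S$ has probability at least $c(1-c)/2\ge c/4$. Values $\lambda\in E^c$ outside $\bigcap_w H_w$ contribute at most $c/8$ to it. No coordinate of $\lambda$ is seen by all $|S|+1$ members of $Q$. Finner's inequality with weights $1/|S|$ therefore gives
$$c/8\le P\Big(G\cap\bigcap_{w\in S}H_w\Big)\le 8c\,P(G)^{1/|S|}.$$
Hence $P(G)\ge64^{-n}$, which implies (3).

**Case 3: all of $N$ is informed, but $N$ is not a face.** Choose $A\in N$ with no parent in $N$. Let $\omega$ be an optimal fractional cover of $N$, of total weight $\rho=\rho(N)$. Choose $F_0\ni A$ with $\omega(F_0)>0$. Put $S=N\setminus F_0$, which is nonempty, and $\sigma=\rho-\omega(F_0)<\rho$.

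For $H\in\mathcal L$ other than $F_0$, attach to $H\cup\{T\}$ a bit $\xi_H$ with $P(\xi_H=1)=c^{\omega(H)}$. For $w\in S$, put $y_w=\prod_{H\ni w}\xi_H$, so that $P(y_w=1)\le c$. Let $T=0$ exactly when the $y_w$, $w\in S$, have a common value $y$, with $y\le x$ and $xb=0$. Then (2) holds, and
$$P(T=0,\ y=1)\ge c^\sigma(1-c)/2\ge c^\sigma/4.\tag{4}$$

Let $a'$ assign $1$ on $N$ and $0$ elsewhere. When $T=0$, the indicators $I_w^{a'}$ equal $x$ on $F_0$ and $y$ on $S$. So in the imitation, for $\lambda\in E$, they have a common value $\hat x$ on $F_0$ and a common value $\hat y$ on $S$, with $\hat y\le\hat x$ for every $\mu$.

Fix $\lambda\in E$. By the agreement principle, $\hat x$ depends only on coordinates of $\mu$ whose faces contain $F_0$, and $\hat y$ only on those whose faces contain $S$. These two sets of coordinates are disjoint, because no face contains $N$. Consequently,
$$\hat y=1\text{ for some }\mu\quad\Longrightarrow\quad\hat x=1\text{ for all }\mu.\tag{5}$$

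Evaluate each $f_w$ at $a'$ and $T=0$. For $w\in F_0$, let $G_w$ be the set of $\lambda$ for which the result is $1$ for all $\mu$. For $w\in S$, let $G_w$ be the set for which it is $1$ for some $\mu$. The assignments $a$ and $a'$ agree on the parents of $A$ in $W$, so $G_A=G$.

By agreement and (5), $G_w\cap E\subseteq G$ for every $w\in N$. Hence $P(G_w)\le P(G)+nc$. Also by (5), $\bigcap_w G_w$ contains every $\lambda\in E$ for which $\hat y=1$ is possible. Lemma 6(v) gives $\rho'(N)=\rho$, so (1) and (4) yield
$$c^\sigma/4\le(P(G)+nc)^\rho .$$
Since $\sigma<\rho$, this implies (3) for small $c$.

**The last assertion.** Given an informed $Y\in C\setminus F$, change $f_Y$ to output $2$ whenever $T=1$. Since $Y\notin F$, it never outputs $2$ otherwise. The argument above used the behavior of variables when $T=1$ only in Case 2, and only for members of $Q$, which are not children of $T$. It is therefore unaffected. ∎

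## Appendix D. Proofs of the Main Results

**Proof of Theorem 1** Appendix A shows that (c) implies (a), and (a) plainly implies (b). Assume (b). Lemma 6(i)–(ii) gives the first part of (c). In particular, the same variables are informed in both structures.

Suppose that $T$ is absorbable in both. Then $C\cup N$ is the unique maximal member of $\mathcal S$, and $C'\cup N'$ that of $\mathcal S'$. Lemma 6(iii) gives (c2).

Otherwise, say that $T$ is not absorbable in $\mathbb G$. Lemma 7 gives $\mathcal L\subseteq\mathcal L'$, so $N\subseteq N'$. Consider the three properties of a set: consisting of informed variables, lying in $\mathcal S$, and being a face. They are the same in both structures and pass to subsets. Since $N$ fails one of them, so does $N'$. Thus $T$ is not absorbable in $\mathbb G'$ either, and symmetry gives $\mathcal L=\mathcal L'$.

Let $Y\in C\setminus C'$. By Lemma 6(iv), $Y$ is informed. Suppose that $Y\notin F$ for some maximal $F\in\mathcal L$. The set $F$ is nonempty, since a target with $N=\emptyset$ is absorbable. Take the model of Lemma 7 in which $Y=2$ exactly when $T=1$.

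In an imitation, $I_Y^a=T^a$ whenever $a_Y=2$. Because $Y\notin Z$, such assignments cover all values of the parents of $T$. Because $Y\notin C'$, it follows that $f_T$ depends only on hidden variables seen by $Y$. By Lemma 7, one of these has a face containing $F$. That face contains $F\cup\{Y,T\}$, contradicting the maximality of $F$. So $Y$ is a shadow. The same argument applies to $C'\setminus C$, which proves (c1). ∎

**Proof of Theorem 2** The algorithm uses only unions, intersections and inclusion tests on parent sets and maximal faces. The claim about $Z$ follows from Theorem 1. The preceding proof shows that absorbability is identifiable, that (c2) describes the equivalence class when $T$ is absorbable, and that (c1) describes it otherwise.

If $T$ is not absorbable, the result is exactly (c1). If it is absorbable, every child of $T$ in an equivalent structure lies in $C\cup N$, and uninformed children are common to all such structures by Lemma 6(iv). Every $Y\in U$ is a child of $T$ in $\mathbb G_0$. Replacing the edge $T\to Y$ in $\mathbb G_0$ by the face $\{T,Y\}$ gives another structure satisfying (c2), in which $Y$ is not a child. ∎

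**Proof of Theorem 3** For necessity, give every member of $M\setminus\{T\}$ a one-point state space and apply Theorem 1.

For sufficiency, take the members $T$ of $M$ one at a time. Replace the edges leaving $T$ and the faces containing $T$ by those of $\mathbb G'$. Under (c), every added edge points to an informed variable, so the graph stays acyclic. All neighbors of $T$ lie in $W$, and their edges from $W$ do not change. Each replacement therefore satisfies (c) on the whole set of variables. By Theorem 1 it preserves the possible data even when all variables except $T$ can be manipulated, and hence also under experiments on $W$. ∎

**Proof of Proposition 4** Fix state spaces and a model of one structure, say $\mathbb G$, whose data $\mathbb G'$ cannot generate. The data form a vector of some finite dimension $d$, and depend affinely on the law of each hidden variable. By Carathéodory's theorem, the hidden variables of any model can be reduced, one after another, to at most $d+1$ values each. The data of $\mathbb G'$ thus form a finite union of continuous images of compact sets, which is closed.

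In the chosen model, let each variable independently replace its value by a uniform one with probability $\varepsilon$. This gives a model of $\mathbb G$ with strictly positive data. For small $\varepsilon>0$, these data remain outside that closed set. ∎
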